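# Scenario budgets and dynamic portfolio selection: the exact long-horizon efficiency of unconstrained mean-variance planning with a generative model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generative model turns dynamic portfolio selection into a planning problem over simulated scenarios. We determine how well the unconstrained, frictionless mean-variance problem can be solved, in the worst case, with a given number of scenarios. The market has $T$ periods, a fixed number of assets and arbitrary path dependence. Its one-period Sharpe ratios $\rho_t$ satisfy $\prod_t(1+\rho_t^2)\le\kappa$ on every path. The planner grows a scenario tree adaptively, sees the exact one-period conditional law at each node, and pays for each leaf. For fixed $\kappa>1$ and noninteger $\alpha>0$, the best efficiency that can be guaranteed with an average of $T^\alpha$ scenarios per trading date converges, as $T\to\infty$, to
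$$\tanh^2\!\big(2^{\lceil\alpha\rceil}\operatorname{artanh}\kappa^{-1/2}\big).$$
Here efficiency is the ratio of the optimal quadratic loss to the achieved one. The limit is a staircase with jumps at the integers, and for $\alpha<1$ it is attained by a myopic rule. We also obtain the exact limiting minimax error for estimating the efficient frontier.

**Subject Classification:** dynamic programming: optimal control; finance: portfolio; simulation: efficiency.

## 1 Introduction

The multiperiod version of the problem of Markowitz (1952) has an explicit solution when returns are independent (Li and Ng 2000). With path dependence, the investor must also hedge changes in future investment opportunities. Dynamic programming then runs over a tree whose size is exponential in the horizon.

Aghapour, Bayraktar and Yuan (2025) propose to learn a diffusion model $\mathbb Q$ that can continue any history, and to solve the portfolio problem on scenarios drawn from it. They prove that a regular $\varepsilon$-optimal policy under $\mathbb Q$ remains nearly optimal in the real market, up to an adapted Wasserstein error. The planning error $\varepsilon$ is an input to that result, and they leave its analysis open.

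This paper asks how small the planning error can be made with a given number of scenarios, when the generator is perfect. For unconstrained portfolios and long horizons, the worst-case answer has a closed form.

### 1.1 Main results and contributions

Let $J$ be the mean squared shortfall of a policy from a fixed wealth target, and let $J^*$ be its minimum. We call $J^*/J$ the *efficiency* of the policy. The number $1/J^*$ equals one plus the squared maximal dynamic Sharpe ratio, so it determines the efficient frontier. Put $\omega=\operatorname{artanh}\kappa^{-1/2}$.

**Theorem** (Theorem 3.1 in the main text). *Consider unconstrained, frictionless markets with $d$ assets and $\prod_t(1+\rho_t^2)\le\kappa$. Suppose that one-period conditional laws are available exactly along every explored scenario. Fix $d$, $\kappa>1$, an integer $k\ge0$ and $\alpha\in(k,k+1)$, and let $T\to\infty$.*

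1. *With $T^{1+\alpha}$ scenarios in total, the best worst-case efficiency tends to $\tanh^2(2^{k+1}\omega)$.*
2. *With $T^{\alpha}$ scenarios, the minimax relative error in estimating $1/J^*$ tends to $1/\cosh(2^{k+2}\omega)$.*

For $\kappa=10$, the first steps of the staircase are as follows.

| Exponent of scenarios per date | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ |
|---|---|---|---|---|
| Best guaranteed efficiency | 33.1% | 74.7% | 97.9% | 99.99% |

The proof makes three contributions.

1. We simulate policy iteration on slightly perturbed myopic problems at a cost factor of $T$ per iteration, up to logarithms. Inner simulations sample from the law induced by a policy without estimating its positions accurately.
2. We show that a fixed linear combination of the resulting portfolios approaches the optimal efficiency in the actual problem.
3. We prove a matching lower bound against all adaptive algorithms. Its core is a multiscale bound on the Fisher information that can be extracted from a Gaussian branching random walk.

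### 1.2 Related work

**Mean-variance hedging.** The discrete-time theory is due to Schweizer (1995). Our value recursion is that of the opportunity process of Černý and Kallsen (2007). Our reweighting is related to the hedging numéraire of Gouriéroux, Laurent and Pham (1998).

**Complexity of multistage optimization.** The bounds of Shapiro and Nemirovski (2005) and of Lan and Zhou (2021) grow exponentially in the number of stages. Leclère (2026) obtains iteration bounds polynomial in the horizon for stochastic dual dynamic programming, a method designed for independent stages.

The closest algorithms for general dependence are those of Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025). They compute decisions by recursive simulation, for other convex problems, with total error $\varepsilon T$ and cost exponential in a power of $1/\varepsilon$. These are all upper bounds. To our knowledge, an exact minimax relation between scenarios and performance has not appeared before.

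**Sources of the methods.** Policy iteration for quadratic control is Newton's method (Kleinman 1968), and Kolodko and Schoenmakers (2006) use nested policy iteration for optimal stopping. Lemma A.3 is an approximate Bernoulli factory in the sense of Keane and O'Brien (1994). The extrapolation combines Chebyshev iteration (Golub and Varga 1961) with analytic continuation from weak contrast, as used for composite materials (Golden and Papanicolaou 1983, Milton 2002).

Zhan, Kimmel and Hassidim (2012) hide a bit in the parity of the level at which a tree splits, and compose this recursively. Binary search limits their lower bound to a logarithmic factor per composition. We spread the information over all levels and obtain a nearly linear factor. Charging weak observations by their squared bias follows Ben-David and Blais (2020).

### 1.3 Organization of the paper

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. Appendix A proves attainability, and Appendix B proves the lower bounds.

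### 1.4 Frequently used notation

We write $\mathbb E_t$ for expectation given the history at time $t$. The letter $C$ denotes constants independent of $T$ and of the market. The symbol $\mathrm{polylog}$ stands for a quantity at most $C(\log T)^C$. We write $\mathsf T_n$ for the Chebyshev polynomial of degree $n$ and put
$$y(x)=\frac{\kappa+1-2\kappa x}{\kappa-1}.$$
Then $y$ maps $[1/\kappa,1]$ onto $[-1,1]$, and $\mathsf T_n(y(0))=\cosh(2n\omega)$.

## 2 Dynamic portfolio selection via a generative model

### 2.1 Background on the mean-variance problem

The observations $X^1,\dots,X^T$ take values in a Polish space and may include covariates. At each history $x^{1:t}$, the generator specifies the law $\mathbb Q_t$ of $X^{t+1}$. The price increment $\Delta_t\in\mathbb R^d$ is a function of $X^{1:t+1}$ and is square integrable under each such law. The interest rate is zero.

An adapted $\mathbb R^d$-valued strategy $\vartheta$ has shortfall and loss
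$$W=1-\sum_{t=0}^{T-1}\vartheta_t^\top\Delta_t,\qquad J=\mathbb E[W^2].$$
Let $J^*$ be the minimal loss. The mean-variance efficient strategies are the nonnegative multiples of a minimizer.

The largest one-period conditional Sharpe ratio $\rho_t$ satisfies
$$(1+\rho_t^2)^{-1}=\min_\theta\mathbb E_t(1-\theta^\top\Delta_t)^2.$$
Let $\hat\theta_t$ be a minimizer and put $\hat g_t=1-\hat\theta_t^\top\Delta_t$. The *myopic rule* holds $\hat\theta_t$ times the current shortfall. Its final shortfall is $\hat W=\prod_t\hat g_t$.

**Assumption 1.** On every path, $\xi:=\prod_{t=0}^{T-1}(1+\rho_t^2)^{-1}\ge1/\kappa$.

This is a form of the usual bounded mean-variance trade-off condition. We keep $\kappa$ fixed as $T$ grows, as when one investment period is divided into more trading dates. Let $\mathcal M_T$ be the class of $d$-asset markets satisfying Assumption 1.

### 2.2 Scenario budgets

A planner knows $T$, $d$ and $\kappa$. It may submit any history to the generator and receives the conditional law of the next observation and price increment. It can integrate against this law and sample from reweightings of it without charge.

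The submitted histories and their prefixes form a tree. The number of *scenarios* is the number of leaves of this tree.

The planner may randomize, adapt to earlier answers, and submit histories both before and during trading. Its loss $J$ includes an average over its randomization. Define
$$\mathcal E_T(N)=\sup_{\text{planners}}\ \inf_{\mathcal M_T}\frac{J^*}{J},\qquad
\mathcal R_T(N)=\inf_{\text{estimators }\hat y}\ \sup_{\mathcal M_T}\mathbb E\,|\hat yJ^*-1|.$$
In both definitions, the expected total number of scenarios must be at most $N$ in every market of $\mathcal M_T$.

**Example 1.** A fair coin selects one of two continuation markets, with minimal losses $a$ and $b$. If the coin is an untraded signal, then $J^*=(a+b)/2$. If the coin is the price increment, then
$$J^*=\min_\theta\tfrac12\big[a(1-\theta)^2+b(1+\theta)^2\big]=\frac{2ab}{a+b}.$$
Using these two markets as the next pair of continuations gives
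$$a_0=1,\quad b_0=\frac1\kappa,\qquad a_{j+1}=\frac{a_j+b_j}2,\quad b_{j+1}=\frac{2a_jb_j}{a_j+b_j}.\tag{2.1}$$
By the duplication formula, $b_j/a_j=\tanh^2(2^j\omega)$. Appendix B modifies the example so that each iteration makes the two markets almost $T$ times more expensive to distinguish.

### 2.3 Extrapolated policy iteration

Put $\nu_t=(1+\rho_t^2)\mathbb Q_t$. These kernels compose to the finite measure $\nu=\xi^{-1}\mathbb Q$, and $J=\int\xi W^2d\nu$.

Let $\phi_t$ be a vector listing an orthonormal basis of the one-period gains $\{\theta^\top\Delta_t\}$ in $L^2(\nu_t)$. Then $(\hat g_t,\phi_t)$ is orthonormal. A feedback rule $\pi$ multiplies the shortfall at time $t$ by $g_t^\pi=\hat g_t-\pi_t^\top\phi_t$.

For $0\le s\le s_0:=1/(8\sqrt d)$, consider the auxiliary loss $\int(1+s\xi)W^2d\nu$. Policy iteration for this loss starts from $\pi^0=0$ and sets
$$U^j_T=1+s\xi,\qquad U^j_t=\int U^j_{t+1}(g_t^{\pi^j})^2d\nu_t,$$
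$$\pi^{j+1}_t=\Big(\int U^j_{t+1}\phi_t\phi_t^\top d\nu_t\Big)^{-1}\int U^j_{t+1}\hat g_t\phi_t\,d\nu_t.\tag{2.2}$$

For $n=2^k$, define
$$P(x)=\frac{\mathsf T_n'(y(x))}{\mathsf T_n'(y(0))}=\sum_{l=0}^{n-1}P_lx^l.$$

**Algorithm 1.** The inputs are $k$ and a step $h\in(0,s_0/n]$.

1. Solve $\sum_{i=0}^{n-1}c_i(-ih)^l=P_l$ for $0\le l<n$. In particular, $\sum_ic_i=1$.
2. Maintain $n$ notional portfolios. Portfolio $i$ follows the rule $\pi^k$ for $s=ih$.
3. If $k\ge1$, estimate each $\pi^k_t$ at the observed history by averaging $T\,\mathrm{polylog}$ fresh outputs of the sampler in Proposition A.4.
4. Hold the linear combination of the notional portfolios with weights $c_i$.

## 3 Main results

**Theorem 3.1.** *Fix $d\ge1$, $\kappa>1$, an integer $k\ge0$ and $\alpha\in(k,k+1)$. In the model of Section 2, under Assumption 1,*
$$\lim_{T\to\infty}\mathcal E_T(T^{1+\alpha})=\tanh^2(2^{k+1}\omega),\qquad
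\lim_{T\to\infty}\mathcal R_T(T^{\alpha})=\frac1{\cosh(2^{k+2}\omega)}.$$
*Algorithm 1 uses $T^{k+1}\mathrm{polylog}$ scenarios in expectation. Its efficiency is at least $\tanh^2(2^{k+1}\omega)-Ch-o(1)$ uniformly on $\mathcal M_T$, where $C$ depends only on $k$ and $\kappa$.*

*Proof.* See Appendices A and B. ∎

**Remark 1.**

1. (Myopic planning) For $k=0$, Algorithm 1 is the myopic rule and its guarantee is $4\kappa/(\kappa+1)^2$. No planner with $T^\alpha$ scenarios per date, $\alpha<1$, improves on this guarantee in the limit.
2. (The difficult markets) The lower bounds use finite, arbitrage-free markets with one asset and increments in $\{-1,0,1\}$. The asset has a drift in at most one period.
3. (Diffusion generators) A conditional sample or a conditional score can be computed from the one-period law. The lower bounds therefore apply to any method that accesses the generator through these quantities, including policy-gradient training.
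4. (Scope) The theorem is asymptotic and worst-case. It does not predict the performance of a particular learned model at a short horizon.

**Corollary 3.2.** *In the same setting, for $\varepsilon\in(0,1)$,*
$$\inf\Big\{\alpha>0:\liminf_{T\to\infty}\mathcal E_T(T^{1+\alpha})>1-\varepsilon\Big\}
=\min\big\{k\ge0:\cosh(2^{k+1}\omega)>\varepsilon^{-1/2}\big\}.$$
*For $\kappa\ge2$ and $\varepsilon\le1/2$, this integer is $\log_2\!\big(\sqrt\kappa\log(1/\varepsilon)\big)+O(1)$. No fixed polynomial budget guarantees efficiency tending to one.*

*Proof.* Use Theorem 3.1, the monotonicity of $\mathcal E_T$, and the fact that $\omega\asymp\kappa^{-1/2}$ for $\kappa\ge2$. ∎

## 4 Concluding remarks

Even a perfect generator leaves a planning error. Under Assumption 1, in the long-horizon limit, each further factor $T$ in the scenario budget changes the best guaranteed efficiency from $e$ to $4e/(1+e)^2$.

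Three questions remain open here: the shape of the transitions at integer exponents, the effect of charging for one-period computations, and the effect of portfolio constraints. Constraints would require a different algorithm, because the weights in Algorithm 1 can be negative.

## Appendix A. Proof of attainability

### A.1 Preliminary lemmas

Work in $L^2(\nu)$, and let $\mathcal G$ be the closure of the space of square-integrable terminal gains. By backward induction, the auxiliary problem has minimal loss $V_0$, where
$$V_T=1+s\xi,\qquad V_t=\min_{\pi_t}\int V_{t+1}(g_t^\pi)^2d\nu_t\in[1,1+s].$$
Taking $s=0$ shows that $\hat W$ is a unit vector orthogonal to $\mathcal G$.

Let $\Gamma$ be the projection onto $\mathcal G$, and put
$$\mathsf A=\Gamma\xi\Gamma|_{\mathcal G},\qquad\beta=\Gamma\xi\hat W,\qquad\bar\xi=\langle\hat W,\xi\hat W\rangle.$$
The spectrum of $\mathsf A$ lies in $[1/\kappa,1]$, and $\|\beta\|\le1$. By the normal equations, the optimal shortfalls of the actual and auxiliary problems are
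$$W^*=\hat W-\mathsf A^{-1}\beta,\qquad W(s)=\hat W+\sum_{l\ge1}(-s)^l\mathsf A^{l-1}\beta.\tag{A.1}$$

**Lemma A.1.** *The shortfall $W^P=\hat W+\sum_{l\ge1}P_l\mathsf A^{l-1}\beta$ has efficiency at least $\tanh^2(2n\omega)$.*

*Proof.* Put $b=1/\kappa$, and let $\varrho$ be the spectral measure of $\mathsf A$ at $\beta$. Since $W^P-W^*=P(\mathsf A)\mathsf A^{-1}\beta$,
$$J^*=\bar\xi-\int\frac{d\varrho}{x},\qquad J-J^*=\int\frac{P(x)^2}{x}\,d\varrho.$$
Multiplication by $\xi-b$ and by $1-\xi$ gives nonnegative quadratic forms. Taking their infima over $\hat W+\mathcal G$ yields
$$\int\frac{d\varrho}{x-b}\le\bar\xi-b,\qquad\int\frac{d\varrho}{1-x}\le1-\bar\xi.$$
The identity $(1-y^2)\mathsf T_n'(y)^2=n^2(1-\mathsf T_n(y)^2)$ gives, for $b<x<1$,
$$\sinh^2(2n\omega)\frac{P(x)^2}{x}\le\frac{b}{x(x-b)(1-x)}=-\frac1x+\frac1{(1-b)(x-b)}+\frac b{(1-b)(1-x)}.$$
The integral of the right side is at most $J^*$. Hence $J\le J^*\coth^2(2n\omega)$. ∎

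**Lemma A.2.** *At every history, $1\le V\le U^j\le1+s$ and $U^j-V\le2s^{2^{j+1}}$.*

*Proof.* Suppose that $V\le U\le KV$ everywhere and that
$$z_t:=\min_{\pi_t}\int U_{t+1}(g_t^\pi)^2d\nu_t\le U_t.$$
Let $g_t$ attain this minimum, and let $U'$ be the value of the resulting rule. Backward induction gives $V\le U'\le U$.

Let $g_t^*$ be optimal for $V$. The normal equations and Cauchy–Schwarz give
$$z_t^2=\Big(\int U_{t+1}g_tg_t^*\,d\nu_t\Big)^2\le V_t\int\frac{U_{t+1}^2}{V_{t+1}}g_t^2\,d\nu_t.$$
Put $F=(2KU-U^2/V)/(2K-1)$, so that $V\le F\le K^2V/(2K-1)$. Since $z_t\le U_t\le KV_t$,
$$\int F_{t+1}g_t^2\,d\nu_t\le\frac{2Kz_t-z_t^2/V_t}{2K-1}\le F_t.$$
Therefore $U'\le F$, which gives $1-V/U'\le(1-1/K)^2$.

Start from $U\equiv1+s$ and $K=1+s$, for which the minimizing rule is $\pi^0$, and iterate. ∎

**Lemma A.3.** *Suppose that independent samples with mean $z\in[-1,1]$ and absolute value at most $b\ge1$ are available. For $\delta\in(0,1/2)$, one can toss a coin with success probability $z^2/16+O(\delta)$ using $O(b^2\log^2(b/\delta))$ samples in expectation.*

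*Proof.* A level-$l$ average uses $4^lN$ fresh samples, where $N=\lceil Cb^2\log(b/\delta)\rceil$. By Hoeffding's inequality, it is within $2^{-l-1}$ of $z$ except with probability $\delta^2/b^2$.

Compute such averages for $l=0,1,\dots,\lceil\log_4(1/\delta)\rceil$. Stop at the first level $\ell$ whose average has absolute value at least $2^{-\ell}$. If no level qualifies, declare failure. In that case $z^2=O(\delta)$, unless some average was inaccurate.

Otherwise take two more level-$\ell$ averages $z',z''$. If all averages are accurate, then $2^{-\ell-1}\le|z|\le3\cdot2^{-\ell}$, and so $4^\ell z'z''/16\in[0,1]$. Declare success with this probability, clipped to $[0,1]$.

Finally, draw an independent uniform variable $\upsilon$ in advance, and declare failure before starting any level with $4^{-l}<\upsilon$. This multiplies the success probability at level $\ell$ by $4^{-\ell}$. Since $\mathbb E[z'z''\mid\ell]=z^2$, the total success probability is $z^2/16+O(\delta)$. Each level uses at most $3N$ samples in expectation. ∎

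Call a function of histories *$j$-cheap* if, for every $A$, it has a randomized estimator with the following properties, uniformly over histories and markets:

- it is bounded by $\mathrm{polylog}$;
- its bias is at most $T^{-A}$;
- it uses $T^j\mathrm{polylog}$ scenarios in expectation.

**Proposition A.4.** *For $s\le s_0$, both $U^j$ and $\pi^{j+1}$ are $j$-cheap.*

*Proof.* To estimate $U^0$, extend the history with the probability kernels $\hat g_t^2\nu_t$ and return $1+s\xi$. This takes one scenario.

*From $U^j$ to $\pi^{j+1}$.* Let $p_t$ be the probability kernel proportional to $(\hat g_t^2+|\phi_t|^2)\nu_t$. Importance sampling from $p_t$ has weights bounded by $d+1$ for both integrals in (2.2). Both are therefore $j$-cheap.

The matrix $\mathsf C$ in (2.2) satisfies $I\preceq\mathsf C\preceq(1+s)I$. Average $\mathrm{polylog}$ estimates of it, and replace the result by $I$ if it is farther than $1/2$ from $I$. By Hoeffding's inequality, the bias can still be made smaller than any prescribed power of $1/T$.

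Insert independent copies into the first $C\log T$ terms of $\mathsf C^{-1}=\sum_l(I-\mathsf C)^l$. This shows that $\pi=\pi^{j+1}$ is $j$-cheap. Bessel's inequality, applied to $(U^j_{t+1}-1)\hat g_t$, also gives $|\pi_t|\le s$.

*From $\pi^{j+1}$ to $U^{j+1}$.* Start one particle at the given history. At each time, a particle has two children with probability $|\pi_t|^2$ and one child otherwise. The children move independently according to
$$\frac{(g_t^\pi)^2\,\nu_t}{1+|\pi_t|^2}.\tag{A.2}$$
The sum of $1+s\xi$ over the final particles has mean $U^{j+1}\le1+s$.

Consequently, a particle started anywhere ever splits with probability at most $s$. The population is dominated by the total progeny of a subcritical Galton–Watson process and has an exponential tail. We may thus abort at $C\log T$ particles, with bias at most $T^{-A}$.

Lemma A.3 implements both kinds of step.

- To decide whether to split, let $d'$ be the length of $\pi_t$. Choose a coordinate $i$ uniformly and use $z=4\sqrt{d'}\,\pi_{t,i}$. If $d'=0$, do not split.
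- To sample (A.2), propose from $p_t$ and accept using $z=g_t^\pi/(2\sqrt{\hat g_t^2+|\phi_t|^2})$. The ideal acceptance rate is at least $1/(64(d+1))$.

The simulation needs $T\,\mathrm{polylog}$ coins in expectation, and each uses $\mathrm{polylog}$ estimates of $\pi$. Their errors can be made any inverse power of $T$. Coupling with the ideal particle system shows that $U^{j+1}$ is $(j+1)$-cheap. ∎

### A.2 The proof

*Trading.* For $k=0$, apply Lemma A.1. For $k\ge1$, Step 3 of Algorithm 1 gives estimates of $\pi^k_t$ with bias at most $T^{-2}$ and mean squared error $o(1/T)$. It uses $T^k\mathrm{polylog}$ scenarios per date.

Substituting these estimates raises $\int U^k_{t+1}(g_t^\pi)^2d\nu_t$ by $o(1/T)$ in expectation. The implemented rule therefore has auxiliary loss at most $U_0^k+o(1)$. By Lemma A.2 and the Pythagorean identity, its shortfall $\tilde W(s)$ satisfies
$$\mathbb E\|\tilde W(s)-W(s)\|^2\le2s^{2n}+o(1).$$

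The Vandermonde system in Step 1 gives $|c_i|\le Ch^{1-n}$. By (A.1), $\|\sum_ic_iW(ih)-W^P\|\le Ch$. Hence the actual shortfall $\sum_ic_i\tilde W(ih)$ is within $Ch+o(1)$ of $W^P$ in root mean square. Lemma A.1 and $J^*\ge1/\kappa$ give the claimed efficiency.

*Estimation.* Let $\mathsf X$ be the compression of multiplication by $\xi$ to $\mathbb R\hat W\oplus\mathcal G$. Minimizing over the hyperplane $\langle W,\hat W\rangle=1$ gives
$$1/J^*=\langle\hat W,\mathsf X^{-1}\hat W\rangle,\qquad1/V_0=\langle\hat W,(I+s\mathsf X)^{-1}\hat W\rangle.$$
With $T^k\mathrm{polylog}$ scenarios, we can estimate $U_0^k$ to mean error $o(1)$ at $s=0,h,\dots,(2n-1)h$, for small $h$. Clip the estimates to $[1,2]$.

By Lemma A.2, interpolating their reciprocals gives the moments $\langle\hat W,\mathsf X^l\hat W\rangle$, $l<2n$, with mean error $Ch+o(1)$. The polynomial
$$\frac1x\Big(1-\frac{\mathsf T_{2n}(y(x))}{\mathsf T_{2n}(y(0))}\Big)$$
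has degree $2n-1$ and approximates $1/x$ on $[1/\kappa,1]$ with relative error at most $1/\cosh(4n\omega)$. Evaluate it on the estimated moments.

In both parts, let $T\to\infty$ and then $h\to0$. ∎

## Appendix B. Proof of the lower bounds

We draw a market at random and then keep it fixed. The variables used to draw it are not among its observations $X^t$.

Fix an integer $L$ with $(k+1)(1-3/L)>\alpha$, a small $\eta\in(0,1/4)$, and a large power of two $D$. Let $m=R^L$, where the integer $R$ will tend to infinity. Constants $C$ may depend on $k,\kappa,L,\eta,D$. Constants $C_{k,\kappa}$ depend only on $k$ and $\kappa$.

### B.1 The markets

A *block* is a tree of depth $m$. Each internal node has $D^2$ children, arranged in $D$ families of size $D$. The nodes of depth $m$ are called *exits*.

The market selects a family by $\log_2D$ fair signs, which are the price increments. It then selects a member of that family uniformly, in one period with no price change. Every market kernel in a block is therefore known in advance.

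The *rank* $r(t)$ of a depth $t\in\{1,\dots,m\}$ is the largest $r$ such that $R^r$ divides $t$. Put $\Theta_t=m/R^{r(t)}$.

Set $M=0$ at the root. For a child $u$ of $v$ with depth $|u|=t$, set
$$M_u^\circ=M_v+\sqrt{\lambda_t/m}\;\zeta_{\mathrm{family}(u)}+\sqrt{(1-\lambda_t)/m}\;\zeta_u,\qquad
M_u=M_u^\circ+\sqrt{\eta/\Theta_t}\;\gamma_u.$$
Here $\lambda_t\in[0,1]$, and all the $\zeta$ and $\gamma$ are independent standard Gaussians.

An exit $u$ receives the label $Y_u=\operatorname{sgn}M_u$, flipped independently with probability $\eta$. With $\Phi$ the standard normal distribution function,
$$\mathbb E[Y_u\mid M_u^\circ=x]=\tau(x):=(1-2\eta)\big(2\Phi(x/\sqrt\eta)-1\big).$$

We now define labelled markets recursively.

- A *level-0 market* has one period with increment $\pm1$. Its mean is $0$ for label $+$ and $\sqrt{1-1/\kappa}$ for label $-$.
- A *level-$(j+1)$ market* begins with a block, with $\lambda_t\equiv0$ for label $+$ and $\lambda_t\equiv1$ for label $-$. Each exit $u$ is followed by an independently drawn level-$j$ market with label $Y_u$.

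Every realization satisfies Assumption 1. Only the level-0 kernels are unknown. We call the inspection of one such kernel a *query*. Distinct queries require distinct scenarios.

**Lemma B.1.** *For $j\le k+1$, the minimal loss of a level-$j$ market is within*
$$\epsilon_0=C_{k,\kappa}\big(D^{-1/2}+(\eta L)^{1/4}\big)$$
*of $a_j$ for label $+$, and of $b_j$ for label $-$, in root mean square.*

*Proof.* The case $j=0$ is exact. Consider a fixed realization of a block. Let $V\in[1/\kappa,1]$ be the minimal loss at its exit, and write $\mathbb Q[\cdot]$ for the average over exits. The minimal loss at the root is $J^*=\min\mathbb Q[VW^2]$, where $W$ is the shortfall at the exit.

Let $\Gamma$ and $\Gamma'$ project onto the martingale increments at family choices and at member choices, respectively. The attainable gains are exactly the range of $\Gamma$. We have
$$\mathbb Q[V]-\kappa\|\Gamma V\|^2\le J^*\le\mathbb Q[V],\qquad
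0\le\sqrt{J^*}-\mathbb Q[V^{-1}]^{-1/2}\le\|\Gamma'V^{-1}\|.\tag{B.1}$$
The first pair follows by expanding around $W=1$. The second follows from Cauchy–Schwarz and the choice $W=(V^{-1}-\Gamma'V^{-1})/\mathbb Q[V^{-1}]$.

By induction, $V$ and $V^{-1}$ are close in mean square to the corresponding affine functions of $f=\operatorname{sgn}M$. It remains to estimate the projections of $f$.

Number the choices in the block by $i=1,\dots,2m$. For two exits sharing exactly $i$ choices, the expected product of the values of $f$ is $\psi_i=\frac2\pi\arcsin\chi_i$. Here $\chi_i$ is the fraction of the variance of $M$ attached to the first $i$ choices.

Let $F_i$ be the second moment of the $\mathbb Q$-average of $f$ given $i$ choices, averaged also over the draw of the market. Comparing two independent continuations gives
$$F_i=\psi_i+\sum_{l=1}^{2m-i}D^{-l}(\psi_{i+l}-\psi_{i+l-1}).$$
Thus $F_i\ge\psi_i$ and $\sum_{i\ge0}(F_i-\psi_i)\le1/(D-1)$. In particular, $\mathbb E\,\mathbb Q[f]^2\le1/(D-1)$.

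The $i$th martingale increment of $f$ has mean square $F_i-F_{i-1}$. For label $+$, family choices carry no variance, so $\mathbb E\|\Gamma f\|^2\le1/(D-1)$. For label $-$, member choices carry total variance at most $\eta(L+1)$. Convexity of $\arcsin$ then gives $\mathbb E\|\Gamma'f\|^2\le1/(D-1)+O(\sqrt{\eta L})$. Insert these bounds into (B.1) and use (2.1). ∎

### B.2 The information bound

Let $q$ denote the number of queries made by an algorithm. Its transcript includes its random seed.

**Lemma B.2.** *Let $(\mathbb P_\lambda)_{\lambda\in[0,1]}$ be a smooth family of laws on a finite set of inputs. Suppose that every deterministic algorithm with $q\le1/\delta$ has Fisher information at most $\delta\,\mathbb E_\lambda q$ about $\lambda$. Let a fair sign select $\lambda\in\{0,1\}$. Then, for every algorithm, the posterior mean $\mu$ of that sign satisfies $\mathbb E\mu^2\le3\delta\,\mathbb Eq$.*

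*Proof.* Condition on the seed and stop after $\lfloor1/\delta\rfloor$ queries. This changes $\mu$ with probability at most $\delta\,\mathbb Eq$.

For the laws of the stopped transcript, put $H(\lambda)=\|\sqrt{\mathbb P_\lambda}-\sqrt{\mathbb P_0}\|_2$. Then
$$2H'(\lambda)\le\sqrt{\delta\,\mathbb E_\lambda q}\le\sqrt{\delta\,\mathbb E_0q}+H(\lambda).$$
Gronwall's inequality gives $H(1)^2\le\delta\,\mathbb E_0q\le2\delta\,\mathbb Eq$. Finally, the stopped posterior mean has second moment
$$\sum\frac{(\mathbb P_1-\mathbb P_0)^2}{2(\mathbb P_1+\mathbb P_0)}\le H(1)^2.\qquad∎$$

**Proposition B.3.** *Let $j\le k+1$, let $R$ be sufficiently large, and put $\delta_j=(R^3/m)^j$. For any algorithm querying a level-$j$ market with a fair label, the posterior mean $\mu$ of the label satisfies $\mathbb E\mu^2\le\delta_j\,\mathbb Eq$.*

*Proof.* The case $j=0$ is immediate. Assume the claim for $j$, and consider a block with $\lambda_t\equiv\lambda$ followed by level-$j$ markets. By Lemma B.2, we may take a deterministic algorithm with $1\le q\le3/\delta_{j+1}$. It suffices to bound its Fisher information by $\delta_{j+1}\mathbb Eq/3$.

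**Step 1: costs.** For an exit $u$, let $\mu_u$ be the posterior mean of its label under a fair prior, using only the answers obtained below $u$. Let $\mathbb P_*$ be the reference law under which the exit labels are independent and fair. Each $\mu_u$ is a $\mathbb P_*$-martingale. Given the labels, the transcript has density $\prod_u(1+Y_u\mu_u)$ with respect to $\mathbb P_*$.

Put $c(u)=0$ until $u$ is first selected for a query, and treat this selection as a separate step. Afterwards, let $c(u)$ be the larger of $\delta_j$ and the running maximum of $\mu_u^2$. For any node $v$, let $c(v)$ be the sum of $c(u)$ over the exits below it. Let $\bar c$ be the final cost of the root.

We refine the transcript so that costs cannot jump far. Suppose that a binary answer would move $\mu_u$ to $\mu'$ or $\mu''$. Move it instead, as a $\mathbb P_*$-martingale, to an endpoint of
$$[\mu',\mu'']\cap\big[-2\sqrt{c(u)},\,2\sqrt{c(u)}\big].$$
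Update $c(u)$ and repeat until $\mu'$ or $\mu''$ is reached. This takes boundedly many steps. With the same density formula, the law of the original answers is unchanged. A single step now increases any $c(v)$ to at most $4\max(c(v),\delta_j)$.

Condition on the Gaussian variables and on all submarkets other than the one at $u$. The law of that submarket has density in $[2\eta,2]$ relative to its law under a fair label. The induction hypothesis and Doob's inequality therefore give
$$\mathbb E\sum_u\max\mu_u^2\le4\eta^{-1}\delta_j\,\mathbb Eq,\qquad\mathbb E\bar c\le C\delta_j\,\mathbb Eq.\tag{B.2}$$

**Step 2: disclosures and scores.** For $0\le r\le L$, define an enlarged transcript $\mathcal F^r$. Whenever a node $u$ of depth $1\le t<m$ and rank at least $r$ first satisfies $c(u)\ge\Theta_t$, disclose $M_u$ in an extra step. The algorithm ignores these disclosures. The transcript $\mathcal F^L$ has none.

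Fix one enlarged transcript, with filtration $(\mathcal F_i)$. Let $\ell_u(x)$ be the likelihood of the current data at and below $u$, given $M_u^\circ=x$. Let $\bar\ell_v(x)$ be the likelihood of the data strictly below $v$, given $M_v=x$.

At exits, $\ell_u(x)=1+\tau(x)\mu_u$. At other nodes, with $\varphi_u$ the centered Gaussian density of variance $\eta/\Theta_{|u|}$,
$$\bar\ell_v(x)=\mathbb E\Big[\prod_{u\text{ child of }v}\ell_u(M_u^\circ)\,\Big|\,M_v=x\Big],\qquad
\ell_u(x)=\begin{cases}\varphi_u(M_u-x)\,\bar\ell_u(M_u),&u\text{ disclosed},\\(\varphi_u*\bar\ell_u)(x),&\text{otherwise.}\end{cases}$$
The data are held fixed in this expectation. For a set $I$ of depths greater than $|v|$, define the scores
$$S_u=\partial_x\log\ell_u(M_u^\circ),\qquad Z_v^I=\sum_{t\in I}\partial_{\lambda_t}\log\bar\ell_v(M_v).$$

Let $\mathcal H_t$ be generated by the Gaussian variables of depths at most $t$. Define $\mathcal H_t^\circ$ in the same way, omitting the $\gamma_u$ of depth $t$.

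Given either field, the subtrees at depth $t$ are independent. Each step concerns at most one of them, and its conditional density is the ratio of the new likelihood to the old one. This density integrates to one for every parameter value. Differentiating gives the first of the following facts.

**(a)** The $S_u$ with $|u|=t$ are martingales for $\mathcal F_i\vee\mathcal H_t^\circ$. The $Z_v^I$ with $|v|=t$ are martingales for $\mathcal F_i\vee\mathcal H_t$. They start at zero, and in each collection at most one moves at any step.

**(b)** Differentiating $\varphi_u$ gives, for $|u|=t<m$,
$$S_u=\sqrt{\Theta_t/\eta}\;\mathbb E[\gamma_u\mid\mathcal F_i\vee\mathcal H_t^\circ].$$

**(c)** Suppose that $|u|=t$ and that no node of its subtree with depth in $[t,t')$ has been disclosed. Translating the subtree gives
$$S_u=\mathbb E\Big[\sum_wS_w\,\Big|\,\mathcal F_i\vee\mathcal H_t^\circ\Big],$$
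where $w$ ranges over its descendants of depth $t'$.

**(d)** The parameter $\lambda_t$ changes only the covariances between distinct members of a family. Gaussian integration by parts gives
$$Z_v^{\{t\}}=\frac1m\,\mathbb E\Big[\sum_{u\sim u'}S_uS_{u'}\,\Big|\,\mathcal F_i\vee\mathcal H_{|v|}\Big].$$
The sum is over unordered pairs of distinct members of a family, at depth $t$ below $v$.

By (a), different families in (d) contribute orthogonal martingales. Apply Cauchy–Schwarz within families and across depths. At any stopping time of $(\mathcal F_i)$, this gives
$$\mathbb E(Z_v^I)^2\le\frac{D^2|I|}{m^2}\,\mathbb E\sum_{\substack{u\sim u'\text{ below }v\\|u|\in I}}S_u^2S_{u'}^2.\tag{B.3}$$

**Step 3: the size of the scores.** Let $B$ be the smallest number such that
$$S_u^2\le B^2\min\big(c(u),\Theta_{|u|}\big)\tag{B.4}$$
for all nonroot nodes, times and enlarged transcripts. We claim that, for every $p\ge2$,
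$$\mathbb EB^p\le C_p\,m^{C},\quad\text{with the exponent $C$ independent of $p$.}\tag{B.5}$$

We use downward induction on rank. At exits, $|S_u|\le C|\mu_u|$.

At a depth $t<m$, at most $q$ nodes are ever visited, and the others have zero score. Index the visited nodes by their order of first visit. For each index, the corresponding $\gamma_u$ is standard Gaussian, because it has not affected the earlier transcript. By (b) and Doob's inequality, $\max_i|S_u|/\sqrt{\Theta_t}$ has $p$th moment at most $C_p$. This covers the times at which $c(u)\ge\Theta_t$.

Let $t'$ be the next depth of strictly larger rank. While $c(u)<\Theta_t$, fact (c) applies, because every threshold at a depth in $[t,t')$ is at least $\Theta_t$.

For $a\in\{\delta_j,2\delta_j,4\delta_j,\dots\}$, let $\sigma$ be the first time that $c(u)>a$, or the final time if there is none. Then $c(u)\le4a$ at time $\sigma$.

We use Burkholder's (1988) subordination inequality. If two Hilbert-valued martingales start at zero and the increments of the first are no larger in norm than those of the second, then the $L^p$ norm of the first is at most $p-1$ times that of the second.

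By (a), the sum $\sum_wS_w$ in (c) and the vector $(S_w)_w$ have increments of equal norm. Hence
$$\Big\|\sum_wS_w(\sigma)\Big\|_p\le2(p-1)\sqrt a\,\|B'\|_p,$$
where $B'$ is the constant in (B.4) for larger ranks.

Fact (c) and Doob's inequality now control $|S_u|/\sqrt{c(u)}$ at all times when $a/2<c(u)\le a$ and $c(u)<\Theta_t$. The numbers of depths, visit indices and values of $a$ are polynomial in $m$. Summing $p$th moments over them, through the $L$ ranks, proves (B.5).

We also need a bound on the final costs:
$$\Xi:=\sum_{u\sim u'}\min\big(c(u),c(u')\big)\le D\,\bar c\log_2(\bar c/\delta_j)\le C\bar c\log m.\tag{B.6}$$
The cheaper node of a pair has at most half the cost of its parent. The path to a visited exit contains at most $\log_2(\bar c/\delta_j)$ such nodes, which proves (B.6).

**Step 4: recursion over scales.** Partition $(0,m]$ into intervals $I=(t,t+R^r]$. Define
$$\mathcal I_r=\sum_I\sum_{|v|=t}\mathbb E(Z_v^I)^2,$$
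evaluated at the end of $\mathcal F^r$. Then $\mathcal I_L$ is the Fisher information we want to bound. By (B.3), (B.4) and $\Theta_t\le m$,
$$\mathcal I_0\le Cm^{-1}\,\mathbb E[B^4\Xi].\tag{B.7}$$

Fix $r\ge1$. A score for $\mathcal F^r$ is a conditional expectation of the corresponding score for $\mathcal F^{r-1}$. We may therefore bound $\mathcal I_r$ using the latter transcript.

Split each interval $I$ into $R$ equal pieces. Let $I'=(t,t']$ be a piece other than the last, and let $I''$ be the part of $I$ after it. Take $v$ of depth $t$, and let $w$ range over its descendants of depth $t'$. These have rank $r-1$. Differentiating the likelihood gives
$$Z_v^{I'\cup I''}(i)=Z_v^{I'}(i)+\mathbb E\Big[\sum_wZ_w^{I''}(i)\,\Big|\,\mathcal F_i\vee\mathcal H_t\Big].$$

Let $\sigma_w$ be the disclosure time of $w$, or the final time if there is none. The process
$$Z_w^{\mathrm{late}}(i)=Z_w^{I''}(i)-Z_w^{I''}(i\wedge\sigma_w)$$
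is $\mathcal F_i$-adapted. Thus $Z_v^{I'\cup I''}=N+\sum_wZ_w^{\mathrm{late}}$, where
$$N(i)=Z_v^{I'}(i)+\mathbb E\Big[\sum_wZ_w^{I''}(i\wedge\sigma_w)\,\Big|\,\mathcal F_i\vee\mathcal H_t\Big].$$

A step strictly below an already disclosed $w$ changes only the factor $\bar\ell_w(M_w)$. This factor does not involve the parameters in $I'$ or the unknown variables outside the subtree of $w$. Moreover, $Z_w^{I''}(\sigma_w)$ is already known. So $N$ does not move at such a step, while $Z_w^{\mathrm{late}}$ moves only at such steps.

These martingales are therefore orthogonal. By Jensen's inequality and (a),
$$\mathbb E(Z_v^{I'\cup I''})^2\le2\,\mathbb E(Z_v^{I'})^2+2\sum_w\mathbb E\,Z_w^{I''}(\sigma_w)^2+\sum_w\mathbb E(Z_w^{I''})^2.\tag{B.8}$$

Iterate (B.8) through the $R$ pieces, and sum over nodes and intervals. The terms for individual pieces total at most $2\mathcal I_{r-1}$.

For the stopped terms, $c(w)\le4m/R^{r-1}$ at time $\sigma_w$. Every pair below $w$ then satisfies
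$$S_u^2S_{u'}^2\le\frac{4m}{R^{r-1}}B^4\min\big(c(u),c(u')\big).$$
Apply (B.3) with $|I''|\le R^r$. Each pair is counted for fewer than $R$ ancestors $w$. Hence
$$\mathcal I_r\le2\,\mathcal I_{r-1}+CR^2m^{-1}\,\mathbb E[B^4\Xi].\tag{B.9}$$

**Step 5: conclusion.** By (B.6), (B.7) and (B.9),
$$\mathcal I_L\le CR^2m^{-1}(\log m)\,\mathbb E[B^4\bar c].$$
Since $\bar c\le q$ is polynomially bounded, (B.5) with $p$ large gives $\mathbb E[B^4\bar c]\le\sqrt R\,\mathbb E\bar c+\delta_j$ for large $R$. By (B.2),
$$\mathcal I_L\le CR^{5/2}m^{-1}(\log m)\,\delta_j\,\mathbb Eq\le\tfrac13\delta_{j+1}\,\mathbb Eq$$
for large $R$, uniformly in $\lambda$. ∎

### B.3 The proof

Choose the largest $R$ for which the markets below fit into $T$ periods, and fill the remaining periods with constant prices. Then $m\asymp T$.

*Estimation.* Use a level-$(k+1)$ market with a fair label. If $\mathbb Eq\le T^\alpha$, Proposition B.3 gives $\mathbb E\mu^2\to0$. The two transcript laws thus merge in total variation.

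We may assume that $\hat y\in[1,\kappa]$. With $a=a_{k+1}$ and $b=b_{k+1}$, every $\hat y$ satisfies
$$b\,|\hat ya-1|+a\,|\hat yb-1|\ge a-b.$$
By Lemma B.1,
$$\liminf_{T\to\infty}\mathcal R_T(T^\alpha)\ge\frac{a-b}{a+b}-\kappa\epsilon_0=\frac1{\cosh(2^{k+2}\omega)}-\kappa\epsilon_0.$$

*Trading.* Begin with $m$ fair price increments $x_1,\dots,x_m\in\{\pm1\}$. Attach an independent hidden fair sign $\varsigma_v$ to each history $v$ of this binary tree. Write $v_i$ for the history at time $i$, and put
$$M=m^{-1/2}\sum_{i<m}\varsigma_{v_i}x_{i+1}.$$
One further period, with no price change, selects among $T^{k+3}$ equally likely exits. Given the signs, these exits have independent labels with mean $\tau(M)$. Each is followed by a level-$k$ market.

Let $Y$ and $V$ be the label and the minimal loss at the realized exit. Expectations now include the draw of the market. By Lemma B.1,
$$\Big\|V-a_{k+1}-\frac{a_k-b_k}2\,Y\Big\|_2\le\epsilon_0.\tag{B.10}$$

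An investor who knows the signs can replicate the shortfall that equals $b_{k+1}/a_k$ on $\{M>0\}$, $b_{k+1}/b_k$ on $\{M<0\}$, and $1$ on $\{M=0\}$. Indeed, this variable has mean one, and the first $m$ periods form a complete market. Since $\mathbb P(Y\ne\operatorname{sgn}M)=O(\sqrt\eta)+o(1)$,
$$\mathbb EJ^*\le b_{k+1}+C_{k,\kappa}\epsilon_0+o(1).\tag{B.11}$$

Now consider a planner with $\mathbb Eq\le T^{1+\alpha}$ and $\mathbb EJ<\infty$. Let $G=\sum_{i<m}\vartheta_ix_{i+1}$ be its gain in the first $m$ periods. Then $\mathbb EG=0$ and $\|G\|_2^2=\sum_i\mathbb E\vartheta_i^2$. We show that
$$|\mathbb E[YG]|\le o(1)\,\|G\|_2.\tag{B.12}$$

The realized exit is queried before the last of these trades with probability at most $\mathbb Eq/T^{k+3}=o(1)$. Otherwise its label still has conditional mean $\tau(M)$. So it suffices to prove (B.12) with $\tau(M)$ in place of $Y$.

Given the market and $v_i$, the remaining increments of $M$ form a simple random walk. The conditional mean of $x_{i+1}\tau(M)$ is therefore $\varsigma_{v_i}d_i$, where $|d_i|\le Cm^{-1/2}$ and $d_i$ does not depend on $\varsigma_{v_i}$.

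Let $q_i$ count the queries below $v_i$ made before trade $i$. Condition on $v_i$, on all other signs, and on all submarkets not below $v_i$. Interpolate by setting $\varsigma_{v_i}=2\lambda-1$. The score is then a sum of orthogonal martingales, one for each exit $u$ below $v_i$, of the form $\partial_\lambda\log(1+\tau(M)\mu_u)$.

Each of these is bounded by $Cm^{-1/2}|\mu_u|$. By the argument for (B.2), any algorithm making $q_i$ queries there has Fisher information at most $C\delta_km^{-1}\mathbb E_\lambda q_i$. By Lemma B.2, the posterior mean of $\varsigma_{v_i}$ has second moment at most $C\delta_km^{-1}\mathbb Eq_i$.

A query made at time $i'\le i$ lies below $v_i$ with conditional probability at most $2^{-(i-i')}$. Hence $\sum_i\mathbb Eq_i\le2\,\mathbb Eq$. Cauchy–Schwarz gives
$$|\mathbb E[\tau(M)G]|\le C\big(\delta_km^{-2}T^{1+\alpha}\big)^{1/2}\|G\|_2.$$
The coefficient tends to zero by the choice of $L$, which proves (B.12).

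Whatever the planner does after reaching the exit,
$$\mathbb EJ\ge\mathbb E[V(1-G)^2]\ge\mathbb EV-2\,\mathbb E[VG]+\|G\|_2^2/\kappa.$$
By (B.10), (B.12) and $\mathbb EY=0$, this is at least $a_{k+1}-\epsilon_0-\kappa\epsilon_0^2-o(1)$.

In some realization of the market, $J^*/J\le\mathbb EJ^*/\mathbb EJ$. Combine this with (B.11) and let $T\to\infty$. Finally let $\eta\to0$ and $D\to\infty$, so that $\epsilon_0\to0$. We obtain
$$\limsup_{T\to\infty}\mathcal E_T(T^{1+\alpha})\le\frac{b_{k+1}}{a_{k+1}}=\tanh^2(2^{k+1}\omega).$$
The same limit removes the term $\kappa\epsilon_0$ from the estimation bound. Together with Appendix A, this proves Theorem 3.1. ∎

## References

- Aghapour A, Bayraktar E, Yuan F (2025) Dynamic data generation and dynamic portfolio selection: an application of a score-based diffusion model. arXiv:2507.09916.
- Ben-David S, Blais E (2020) A tight composition theorem for the randomized query complexity of partial functions. *Proc. FOCS*.
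- Burkholder DL (1988) Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Černý A, Kallsen J (2007) On the structure of general mean-variance hedging strategies. *Ann. Probab.* 35.
- Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Golden K, Papanicolaou G (1983) Bounds for effective parameters of heterogeneous media by analytic continuation. *Comm. Math. Phys.* 90.
- Golub GH, Varga RS (1961) Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3.
- Gouriéroux C, Laurent JP, Pham H (1998) Mean-variance hedging and numéraire. *Math. Finance* 8.
- Keane MS, O'Brien GL (1994) A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Kleinman DL (1968) On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13.
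- Kolodko A, Schoenmakers J (2006) Iterative construction of the optimal Bermudan stopping time. *Finance Stoch.* 10.
- Lan G, Zhou Z (2021) Dynamic stochastic approximation for multi-stage stochastic optimization. *Math. Program.* 187.
- Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
- Li D, Ng WL (2000) Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Math. Finance* 10.
- Markowitz H (1952) Portfolio selection. *J. Finance* 7.
- Milton GW (2002) *The Theory of Composites*. Cambridge University Press.
- Schweizer M (1995) Variance-optimal hedging in discrete time. *Math. Oper. Res.* 20.
- Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. In *Continuous Optimization*. Springer.
- Zhan B, Kimmel S, Hassidim A (2012) Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. *Proc. ITCS*; arXiv:1101.0796.
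- Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
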